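# Worst-case limits of scenario grouping algorithms for chance-constrained 0-1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scenario grouping bounds a chance-constrained program by partitioning its $K$ scenarios and taking a quantile of the group optima. Finding the best partition is known to be NP-hard, but this does not limit methods, such as branch-and-cut, that call an integer-programming solver. We determine, up to constant factors, how well such methods can do in the worst case for programs with $d$ binary variables and unrestricted group sizes. An algorithm has *risk ratio* $\rho$ if it matches the optimal grouping bound of a $\rho$ times larger risk level. Random grouping has ratio $2(d+2)$. We prove unconditionally that an algorithm that accesses the deterministic constraints only through $(Kd)^C$ solver calls has ratio $\Omega(d/\log 2C)$, and that exact grouping needs $2^{\Omega(K)}$ calls. For explicit instances, optimal grouping is $\Sigma_2^p$-complete, and polynomial time with an NP oracle cannot give ratio $O(d/\log d)$ unless the polynomial hierarchy collapses. These bounds hold with one inequality per scenario and one allowed violation. For any positive number of allowed violations, the first bound holds up to polylogarithmic factors in $K$, using several inequalities per scenario.

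**Key words:** chance-constrained programming; scenario grouping; quantile bounds; bilevel programming; oracle complexity; hardness of approximation

## 1 Introduction

We study chance-constrained 0-1 programs

$$\min\quad c^\top x \tag{1a}$$

$$\text{s.t.}\quad \mathbb P\{x\in\mathcal F_\omega\}\ge 1-\epsilon \tag{1b}$$

$$x\in\mathcal X\subseteq\{0,1\}^d, \tag{1c}$$

where $\omega$ is uniform on a set $\Omega$ of $K$ scenarios. A feasible point may violate at most $K'=\lfloor\epsilon K\rfloor$ of the sets $\mathcal F_\omega$.

To bound (1) from below, one partitions the scenarios into groups, optimizes over each group, and takes the $(K'+1)$th largest value [Song et al., 2014, Ahmed et al., 2017]. Deng et al. [2021] introduce the bilevel problem QGP of finding the best partition into groups of size at most $P$. They show that QGP is NP-hard for $P\ge3$. For linear programs they reformulate it as a mixed-integer linear program (MILP). For 0-1 programs they give a branch-and-cut algorithm that obtains its cuts by solving group subproblems. In their experiments the optimized partitions clearly outperform round-robin and clustering heuristics, and they ask for more efficient cutting-plane methods.

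NP-hardness says little about that question, because these methods already solve an integer program at every step. What matters is how much a polynomial number of such solves can achieve. In this paper we show that, in the worst case, they gain only a constant factor over a random partition.

We measure quality by the *risk ratio*: the factor by which the risk level must be raised before the optimal grouping bound falls to the bound that the algorithm found. Random grouping, with no limit on group size, has ratio $2(d+2)$ (Proposition 1). Our lower bounds are as follows, with all logarithms in base 2.

| Resources of the algorithm | Unattainable guarantee | Assumption | Theorem |
|---|---|---|---|
| Polynomial time | ratio $d/38$ | $\mathrm{NP}\ne\mathrm{RP}$ | 1 |
| Polynomial time with an NP oracle | ratio $O(d/\log d)$ | $\Sigma_2^p\ne\mathrm{RP}^{\mathrm{NP}}$ | 2 |
| $(Kd)^C$ solver calls | ratio $d/(12\log C+66)$ | none | 3 |
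| $2^{o(d/\log d)}$ solver calls | ratio $d/(12\log d)$ | none | 3 |
| $2^{o(K)}$ solver calls | an optimal partition | none | 3 |

In the last three rows, $\mathcal X$ is accessible only through the solver and all other computation is free. Theorem 2 also shows that QGP is $\Sigma_2^p$-complete. Thus the best grouping lies one level higher in the polynomial hierarchy than the program it is meant to bound.

These bounds hold for $K'=1$ and one linear inequality per scenario. They require $P$ to grow with the instance, since for fixed $P$ all group values can be tabulated with $O(K^P)$ solves. Theorem 4 extends the third row to arbitrary $K'\ge1$, with several inequalities per scenario and a polylogarithmic loss.

The bounds in the table come from one construction. Scenarios are cells of $k\times k$ boards, and a decision vector encodes strategies in a game whose outcomes are cells. A strategy needs only $O(k)$ bits, which makes the lower bound linear in $d$.

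Section 2 defines the risk ratio and reviews earlier work. Section 3 builds the instances. Section 4 proves the complexity results, and Section 5 proves the bounds on solver calls. Section 6 lists open questions.

## 2 Preliminaries and Related Literature

### 2.1 Quantile bounds and the risk ratio

Write $j=K'+1$, and let $V(x)=\{\omega:x\notin\mathcal F_\omega\}$ be the set of scenarios violated by $x$. The optimal value of (1) and the value of a group $G\subseteq\Omega$ are

$$v_j^*=\min\{c^\top x:x\in\mathcal X,\ |V(x)|<j\},\qquad \phi(G)=\min\{c^\top x:x\in\mathcal X,\ V(x)\cap G=\emptyset\}.$$

For a partition $\mathcal G$ of $\Omega$, let $Q_j(\mathcal G)$ be the $j$th largest group value, or $-\infty$ if there are fewer than $j$ groups. Let $Q_j^*=\max_{\mathcal G}Q_j(\mathcal G)$. A point with fewer than $j$ violations satisfies one of any $j$ disjoint groups, so $Q_j^*\le v_j^*$. Both quantities are nonincreasing in $j$.

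On our instances every group value is 0 or 1, so the hardness results exclude any multiplicative guarantee on the objective. We therefore measure the loss in the risk level.

**Definition 1** *A grouping algorithm has* risk ratio $\rho(d)$ *if the following holds for every instance with $d$ variables and all positive integers $j,J$ with $\rho(d)\,j\le J\le K$. Given the instance and $j$, the algorithm returns, with probability at least $1/2$, a partition $\mathcal G$ with $Q_j(\mathcal G)\ge Q_J^*$.*

The benchmark below is the standard random-coloring argument [Erdős, 1963, Feige et al., 2002].

**Proposition 1** *Shuffle the scenarios and deal them in round-robin order into $2j$ groups. If $2(d+2)j\le J\le K$, the resulting partition satisfies $Q_j(\mathcal G)\ge v_J^*$ with probability at least $1/2$. In particular, this algorithm has risk ratio $2(d+2)$.*

*Proof:* Every $x\in\mathcal X$ with $c^\top x<v_J^*$ has $|V(x)|\ge J$. Since $K/(2j)\ge3$, each group is a uniformly random set of size at least $\lfloor K/(2j)\rfloor\ge 3K/(8j)$. It misses $V(x)$ with probability at most

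$$\exp\left(-\frac{3J}{8j}\right)\le\exp\left(-\frac{3(d+2)}4\right)\le2^{-(d+2)}.$$

By a union bound over $x$, a group has value below $v_J^*$ with probability at most $1/4$. By Markov's inequality, more than $j$ of the $2j$ groups do so with probability at most $1/2$. □

### 2.2 Literature on grouping and disjoint covers

Ryan et al. [2020] optimize the groups for expectation-based programs. Roland et al. [2023] refine partitions adaptively to solve chance-constrained programs, and Maggioni and Spinelli [2026] survey grouping bounds. The closest result to ours is the NP-hardness theorem of Deng et al. [2021].

Reaching a target bound amounts to finding disjoint hitting sets for the sets $V(x)$ of all cheaper points. When $M$ such sets are listed explicitly, this is the domatic partition problem. Feige et al. [2002] show that its approximation threshold is $(1+o(1))\ln M$, unless NP has slightly superpolynomial algorithms. This already gives hardness linear in $d$ when $d$ is logarithmic in the input size. Guruswami and Lee [2018] and Austrin et al. [2020] show that it is NP-hard to find two disjoint hitting sets even when any fixed number of them exist. All these problems are in NP, so a single MILP solves them exactly. They give no lower bound for algorithms that use a solver.

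At the second level of the hierarchy, Umans [1999] and Ta-Shma et al. [2007] use dispersers to prove hardness of approximation within factors $n^{1-\delta}$ for minimization problems such as succinct set cover. Our problem is a packing problem, and our reduction needs neither dispersers nor probabilistically checkable proofs.

We use two known ingredients. One is the determinacy of finite games [Zermelo, 1913], which gives an alternative between rows and columns like the one in Hex [Gale, 1979]. The other is the existence of minimally unsatisfiable formulas with bounded width and many clauses, a phenomenon studied by Lee [2009]. We prove the versions that we need.

## 3 Game-based Hard Instances

### 3.1 A game on a board

Fix integers $\ell,g\ge0$ with $k=2^{\ell+g}\ge2$, and let $A=\{0,1\}^{\ell+g}$. A *board* is a copy of $A\times A$, and cell $(\alpha,\beta)$ lies in row $\alpha$ and column $\beta$. For $t=1,\dots,\ell+g$, define

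$$e_t(\alpha)=(t,\alpha_1\cdots\alpha_{\min(t,\ell)}),\qquad e'_t(\beta)=\begin{cases}(t,\beta_1\cdots\beta_{t-1})&t\le\ell,\\ (t,\beta)&t>\ell.\end{cases}$$

A map $f:A\to A$ is *short* if, for each $t$, bit $t$ of $f(\alpha)$ depends only on $e_t(\alpha)$. A map $h:A\to A$ is *long* if, for each $t$, bit $t$ of $h(\beta)$ depends only on $e'_t(\beta)$.

Let $E$ and $E'$ be the sets of all values $e_t(\alpha)$ and $e'_t(\beta)$. A short map is a table with one bit for each element of $E$, and a long map is a table with one bit for each element of $E'$. The table sizes are

$$|E|=(g+2)2^\ell-2,\qquad |E'|=gk+2^\ell-1. \tag{2}$$

**Lemma 1** *For every $W\subseteq A\times A$, one of the following holds:*

*(a) there is a short map $f$ with $(\alpha,f(\alpha))\in W$ for all $\alpha$;*

*(b) there is a long map $h$ with $(h(\beta),\beta)\notin W$ for all $\beta$.*

*Proof:* Write $\alpha_{>\ell}$ and $\beta_{>\ell}$ for the last $g$ bits, and consider the statement

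$$\forall\alpha_1\,\exists\beta_1\cdots\forall\alpha_\ell\,\exists\beta_\ell\ \exists\beta_{>\ell}\ \forall\alpha_{>\ell}:\quad(\alpha,\beta)\in W.$$

If it is true, choose each bit of $\beta$ as a function of the bits of $\alpha$ quantified before it. This gives (a). Otherwise its negation

$$\exists\alpha_1\,\forall\beta_1\cdots\exists\alpha_\ell\,\forall\beta_\ell\ \forall\beta_{>\ell}\ \exists\alpha_{>\ell}:\quad(\alpha,\beta)\notin W$$

is true. Choosing each bit of $\alpha$ as a function of the bits of $\beta$ quantified before it gives (b). □

**Example 1** *If $\ell=0$, short maps are constant and long maps are arbitrary. Lemma 1 then says that $W$ contains a column or misses a cell of every column, and a long map takes $k\log k$ bits. If $g=0$, both kinds of maps take fewer than $2k$ bits. Intermediate values let us store $2^g$ short maps and two long maps in $O((g+1)k)$ bits.*

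### 3.2 From a formula to a chance-constrained program

Let $\Phi$ be a formula in conjunctive normal form (CNF) with $n$ variables and nonempty clauses. We call $\Phi$ *$w$-partite* if each of its $2n$ literals $\lambda$ has a class $\mathrm{cl}(\lambda)\in\{1,\dots,w\}$ and the literals within each clause have distinct classes. Let $\mathrm{sg}(\lambda)\in\{+,-\}$ be the sign of $\lambda$.

The formula may have exponentially many clauses, so we describe it by a *selector*. This is a linear system in binary variables $m$, $(z_\lambda)_\lambda$, and $s$ auxiliary variables, whose solutions project onto exactly the following pairs $(m,z)$:

- $m=0$, and $z$ is the incidence vector of a clause of $\Phi$;
- $m=1$, and $z$ is the incidence vector of $\{u,\neg u\}$ for a variable $u$.

We now define an instance $I(\Phi)$ of (1). Its binary variables are those of the selector, a variable $x_0$, and the table variables

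$$y^i_{e,b}\quad(1\le i\le w,\ e\in E,\ b\in\{0,1\}),\qquad y^\pm_{e,b}\quad(e\in E',\ b\in\{0,1\}).$$

The objective is to minimize $x_0$. The set $\mathcal X$ is defined by the selector together with

$$y^i_{e,0}+y^i_{e,1}=1+m\qquad\forall i,\ e\in E, \tag{3a}$$

$$y^\pm_{e,0}+y^\pm_{e,1}=2-m\qquad\forall e\in E'. \tag{3b}$$

There is one board for each literal and one scenario for each cell, so $K=2nk^2$. Scenario $(\lambda,\alpha,\beta)$ is the single inequality

$$z_\lambda+\sum_{t=1}^{\ell+g}\left(y^{\mathrm{cl}(\lambda)}_{e_t(\alpha),\,\beta_t}+y^{\mathrm{sg}(\lambda)}_{e'_t(\beta),\,\alpha_t}\right)-x_0\le2(\ell+g). \tag{4}$$

After complementing $x_0$, these are knapsack constraints with 0-1 weights and a common capacity.

Setting $x_0=1$ satisfies every scenario, so each group has value 0 or 1. We call a group *blocking* if its value is 1, that is, if it meets $V(x)$ for every $x\in\mathcal X$ with $x_0=0$.

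**Proposition 2** *The instance $I(\Phi)$ has the following properties.*

*(a) $v_j^*=1$ for all $j\le k$.*

*(b) If $\Phi$ is satisfiable, the scenarios can be partitioned into $k$ blocking groups of size $K/k$.*

*(c) If $\Phi$ is unsatisfiable, there are no two disjoint blocking groups.*

*(d) If $2^g\ge w\ge2$ and $k\ge2n+s$, then $k\le d\le(6g+7)k$.*

*Proof:* We first describe the violation sets and then treat each claim.

**(i) Violation sets.** Inequality (4) fails exactly when $x_0=0$ and its other $2(\ell+g)+1$ variables all equal 1. Fix $x\in\mathcal X$ with $x_0=0$.

Suppose $m=0$. By (3b), all $y^\pm$ equal 1. By (3a), each $y^i$ selects one bit for every element of $E$, and so encodes a short map $f_i$. If $D$ is the clause selected by $z$, then

$$V(x)=\{(\lambda,\alpha,f_{\mathrm{cl}(\lambda)}(\alpha)):\lambda\in D,\ \alpha\in A\}. \tag{5}$$

Suppose $m=1$. Then all $y^i$ equal 1, and $y^+,y^-$ encode long maps $h_+,h_-$. If $u$ is the variable selected by $z$, then

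$$V(x)=\{(\lambda,h_{\mathrm{sg}(\lambda)}(\beta),\beta):\lambda\in\{u,\neg u\},\ \beta\in A\}. \tag{6}$$

Conversely, every set of the form (5) or (6) occurs. The maps on different boards can be chosen independently, because the selected literals have distinct classes in (5) and distinct signs in (6). Each such set has at least $k$ elements, which proves (a).

**(ii) Satisfiable formulas.** Fix a satisfying assignment. For $\gamma\in A$, let $G_\gamma$ consist of row $\gamma$ on the board of every true literal and column $\gamma$ on the board of every false literal. These $k$ groups have equal size and partition the scenarios.

In (5), some $\lambda\in D$ is true, and $V(x)$ meets every row of its board. In (6), one of $u,\neg u$ is false, and $V(x)$ meets every column of its board. Hence every $G_\gamma$ is blocking.

**(iii) Unsatisfiable formulas.** Let $G$ be a blocking group. Say that $G$ *holds* $\lambda$ if some short map $f$ has $(\lambda,\alpha,f(\alpha))\in G$ for all $\alpha$.

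Suppose that $G$ holds neither $u$ nor $\neg u$. Apply Lemma 1 to the cells of $G$ on each of the two boards. This gives two long maps for which the set (6) is disjoint from $G$, contradicting that $G$ is blocking.

So $G$ holds a literal of every variable. Choose one such literal for each variable and make it false. The resulting assignment falsifies some clause $D$, and $G$ holds every literal of $D$. Hence $G$ contains a set of the form (5). A group disjoint from $G$ misses that set and is not blocking.

**(iv) Number of variables.** We have $d=2+2n+s+2w|E|+4|E'|$. The hypotheses give $w2^\ell\le k$ and $2^\ell\le k/2$. By (2),

$$d\le k+2(g+2)k+(4g+2)k=(6g+7)k.$$

Also $d\ge|E'|\ge k$, since $g\ge1$. □

We will use Proposition 2 in the following form.

**Corollary 1** *Suppose that an algorithm has risk ratio $\rho$ and that $2\rho(d)\le k$. Run it on $I(\Phi)$ with $j=2$. If $\Phi$ is satisfiable, its output contains two blocking groups with probability at least $1/2$. If $\Phi$ is unsatisfiable, it never does.*

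*Proof:* For satisfiable $\Phi$ we have $Q_k^*=1$, so take $J=k$ in Definition 1. The second claim is Proposition 2(c). □

The partition in Proposition 2(b) respects any size limit $P\ge K/k$, while part (c) allows groups of any size. Thus our lower bounds also hold when the optimum is subject to such a limit and the algorithm is not.

### 3.3 Formulas with many indispensable clauses

Fix $r\ge1$ and $q\ge2$, and let $\Lambda=\{0,\dots,q-1\}^r$. Take Boolean variables $u_{i,a}$ for $1\le i\le r$ and $1\le a\le q-1$. For $\sigma\in\Lambda$, define the clause

$$D_\sigma=\{\neg u_{i,\sigma_i}:\sigma_i\ge1\}\cup\{u_{i,\sigma_i+1}:\sigma_i\le q-2\}.$$

For $R\subseteq\Lambda$, let $\Phi_R$ consist of the clauses $D_\sigma$ with $\sigma\in R$. It is $2r$-partite, with the class of a literal given by its index $i$ and its sign.

**Lemma 2** *The formula $\Phi_R$ is satisfiable if and only if $R\ne\Lambda$.*

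*Proof:* Set $u_{i,0}$ to true and $u_{i,q}$ to false. Then $D_\sigma$ is false exactly when, for every $i$, $u_{i,\sigma_i}$ is true and $u_{i,\sigma_i+1}$ is false. Every assignment has such a position for each $i$, so $\Phi_\Lambda$ is unsatisfiable. The assignment in which $u_{i,a}$ is true exactly for $a\le\sigma_i$ falsifies only $D_\sigma$. It therefore satisfies $\Phi_R$ when $\sigma\notin R$. □

A selector for $\Phi_\Lambda$ uses binary variables $p_{i,a}$ for $0\le a\le q-1$ and $p'_{i,a}$ for $1\le a\le q-1$:

$$\sum_a p_{i,a}=1-m\quad\forall i,\qquad\sum_{i,a}p'_{i,a}=m, \tag{7a}$$

$$z_{\neg u_{i,a}}=p_{i,a}+p'_{i,a},\qquad z_{u_{i,a}}=p_{i,a-1}+p'_{i,a}\qquad\forall i,\ 1\le a\le q-1. \tag{7b}$$

Here $2n+s\le4rq$. A solution with $m=0$ has a *label*, the unique $\sigma$ with $p_{i,\sigma_i}=1$ for all $i$, and it selects $D_\sigma$. Adding the inequality

$$\sum_{i=1}^r p_{i,\sigma_i}\le r-1 \tag{8}$$

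removes exactly the solutions labeled $\sigma$ and gives a selector for $\Phi_{\Lambda\setminus\{\sigma\}}$.

## 4 Complexity of Optimal Scenario Grouping

In this section, $\mathcal X$ and the sets $\mathcal F_\omega$ are given by explicit rational linear systems.

### 4.1 Hardness with easy subproblems

**Theorem 1** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has risk ratio $d/38$. This holds for $K'=1$, on instances of size polynomial in $d$ that have one inequality per scenario and polynomially solvable group subproblems.*

*Proof:* Start with a 3-CNF formula. Replace each variable $u$ by copies $u^1,u^2,u^3$, and use copy $i$ in position $i$ of each clause. Add the clauses $\neg u^1\vee u^2$, $\neg u^2\vee u^3$, and $\neg u^3\vee u^1$. The resulting formula $\Phi$ is 3-partite and is satisfiable exactly when the original is.

For the selector, use one auxiliary variable for each allowed pair $(m,z)$. Require these variables to sum to 1, and write $(m,z)$ as the corresponding combination. Take $g=2$, and let $k$ be the least power of two with $k\ge\max\{4,2n+s\}$. Then $k\le d\le19k$, so Corollary 1 applies with $\rho(d)=d/38$.

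It remains to test in polynomial time whether a group $G$ is blocking. On each board, decide whether some short map avoids $G$ and whether some long map avoids $G$. Each question is a quantified statement with one of the two prefixes in the proof of Lemma 1, and is evaluated on a tree with $k^2$ leaves. Then inspect each clause and each variable, using (5) and (6).

An algorithm with ratio $d/38$ would therefore decide satisfiability with one-sided error. □

### 4.2 Hardness in the presence of an NP oracle

**Definition 2** `QGP-01`*: Given an instance of (1), integers $K'$ and $P$, and a rational $B$, is there a partition $\mathcal G$ into groups of size at most $P$ with $Q_{K'+1}(\mathcal G)\ge B$?*

**Definition 3** `∃∀-SAT`*: Given a 3-CNF formula $\theta(\sigma,\eta)$ of length $L$, with $\sigma\in\{0,1\}^\nu$, is there a $\sigma$ such that $\theta(\sigma,\eta)$ is false for every $\eta$?*

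The second problem is $\Sigma_2^p$-complete [Stockmeyer, 1976, Wrathall, 1976].

**Theorem 2** *The following statements hold even with one inequality per scenario.*

*(a)* `QGP-01` *is $\Sigma_2^p$-complete for every fixed $K'\ge1$.*

*(b) Unless $\Sigma_2^p=\mathrm{RP}^{\mathrm{NP}}$, which would collapse the polynomial hierarchy, no randomized polynomial-time algorithm with an NP oracle has risk ratio $Cd/\log d$ for any constant $C$.*

*(c) If such an algorithm has risk ratio $o(d)$, then for every $\delta>0$,* `∃∀-SAT` *can be decided with an NP oracle in randomized time $2^{\delta\nu}L^{O(1)}$.*

*Proof:* We give one reduction and then choose its parameters in three ways.

**(i) Reduction.** Split $\sigma$ into $r$ blocks of $\lceil\nu/r\rceil$ bits, padding with unused bits. Then $\sigma\in\Lambda$ with $q=2^{\lceil\nu/r\rceil}$. Let

$$R=\{\sigma:\theta(\sigma,\eta)\text{ is true for some }\eta\}.$$

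By Lemma 2, $\Phi_R$ is satisfiable exactly when $\theta$ is a yes-instance.

To obtain a selector, add the variables $\eta$ to (7). Represent a bit of $\sigma_i$ by the sum of $p_{i,a}$ over the values $a$ in which that bit is set. For each clause of $\theta$, require the sum of its literal values and $m$ to be at least 1. These inequalities are vacuous when $m=1$, and they restrict the label to $R$ when $m=0$. Now $2n+s\le4rq+L$.

Take $g=\lceil\log 2r\rceil$ and a power of two $k\ge4rq+L$. Then $k\ge2^g$, Proposition 2(d) applies, and $I(\Phi_R)$ can be written in time $k^{O(1)}$ with an absolute exponent. An NP oracle decides whether a given group is blocking.

**(ii) Proof of (a).** For membership, guess a partition and mark $K'+1$ of its groups. Then check, for all $x\in\mathcal X$ with $c^\top x<B$, that $V(x)$ meets each marked group.

For hardness, take $r=\nu$, so that $q=2$, and the least admissible $k\ge K'+1$. Set $P=K/k$ and $B=1$, and apply Proposition 2(b) and (c).

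**(iii) Proof of (b).** Again take $r=\nu$, so that $g\le\log L+2$. Fix an integer $\tau\ge\max\{2,14C\}$, and let $k$ be the least power of two with $k\ge L^\tau$. For large $L$ this $k$ is admissible, and

$$d\le7k\log L,\qquad\log d\ge\log k\ge\tau\log L.$$

Hence $2Cd/\log d\le k$. Corollary 1 then places `∃∀-SAT` in $\mathrm{RP}^{\mathrm{NP}}$.

**(iv) Proof of (c).** Fix $r$, which fixes $g$. Since $k\le d\le(6g+7)k$ and $\rho(d)=o(d)$, we have $2\rho(d)\le k$ once $k$ exceeds a constant depending on $r$. Take the least admissible $k$ above this constant. By Corollary 1, we decide $\theta$ in time $O_r\big((2^{\nu/r}L)^{\kappa}\big)$, where $\kappa$ does not depend on $r$. Choose $r\ge\kappa/\delta$. □

By Proposition 2(a), the chance-constrained programs in these reductions all have optimal value 1. Their only difficulty lies in finding groups that certify this value.

## 5 Lower Bounds on Solver Calls

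### 5.1 The solver model

The algorithm now knows $d$, $c$, $j$, and all the sets $\mathcal F_\omega$, but it accesses $\mathcal X$ only through *solver calls*. A call specifies any set $S\subseteq\{0,1\}^d$ and any function $\psi:S\to\mathbb R$. It returns the lexicographically first minimizer of $\psi$ over $\mathcal X\cap S$, or reports that this set is empty. The algorithm may be adaptive and randomized, and its other computation is unlimited.

One call can solve a group subproblem, with or without no-good cuts or Lagrange multipliers. It can even solve (1) itself. The model includes the branch-and-cut algorithm of Deng et al. [2021] and every variant whose information about $\mathcal X$ comes from such solves, whatever its cuts and branching rules.

**Lemma 3** *Consider an instance with objective $x_0$ and deterministic set $\mathcal X^0$ that has no $j$ disjoint blocking groups. Suppose that each point of $\mathcal X^0$ carries at most one label from a finite set $\Lambda$. Let $\mathcal X^\sigma$ be obtained by deleting the points labeled $\sigma$, and suppose that all group values in these instances are 0 or 1. If an algorithm makes at most $T$ calls on each of these instances, then for some $\sigma$ its output on $\mathcal X^\sigma$ contains $j$ blocking groups with probability at most $(T+K)/|\Lambda|$.*

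*Proof:* Fix the random choices and run the algorithm on $\mathcal X^0$. Record the labels of the points that the solver returns. For each nonblocking group $G$ in the output, choose $x\in\mathcal X^0$ with $x_0=0$ and $V(x)\cap G=\emptyset$, and record its label as well. At most $T+K$ labels are recorded.

Suppose that $\sigma$ is not recorded. Every returned point lies in $\mathcal X^\sigma\subseteq\mathcal X^0$, so it remains the first minimizer for its call. Every empty set remains empty. The run on $\mathcal X^\sigma$ is therefore identical and returns the same partition. The nonblocking groups keep their witnesses, so fewer than $j$ groups are blocking.

Thus each choice of randomness succeeds for at most $T+K$ values of $\sigma$. Averaging gives the claim. □

### 5.2 Optimality of random grouping up to a constant

**Theorem 3** *In the solver model, the following statements hold even for $K'=1$ and one inequality per scenario.*

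*(a) For every integer $C\ge1$, no algorithm that makes at most $(Kd)^C$ calls has risk ratio $d/(12\log C+66)$. Each such algorithm misses this guarantee, with probability tending to 1, on a sequence of instances with $d\to\infty$.*

*(b) For infinitely many $d$, risk ratio $d/(12\log d)$ requires $2^{\Omega(d/\log d)}$ calls on instances with $K\le d^3$.*

*(c) For every positive multiple $K$ of 8, finding an optimal partition for $P=K/2$ with probability at least $1/2$ requires at least $2^{K/8-1}-K$ calls.*

*Proof:* Let $\mathcal X^0$ be the deterministic set of $I(\Phi_\Lambda)$ with selector (7), and obtain $\mathcal X^\sigma$ by adding (8). All these instances have the same objective and scenarios. By Lemma 2 and Proposition 2, $\mathcal X^0$ admits no two disjoint blocking groups, while each $\mathcal X^\sigma$ admits $k$ of them. By Lemma 3, on some $\mathcal X^\sigma$ an algorithm with $T$ calls finds two blocking groups with probability at most

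$$\frac{T+K}{q^r}. \tag{9}$$

**(i) Proof of (a).** Take $r=4C+1$ and $g=\lceil\log2r\rceil$. Let $k$ be a large power of two and set $q=\lfloor k/(4r)\rfloor$. Then $2n+s\le k$ and $K\le k^3$. Since $2r\le10C$, Proposition 2(d) gives

$$d\le(6g+7)k\le(6\log C+33)k.$$

The stated ratio therefore satisfies $2\rho(d)\le k$, and by Corollary 1 it requires finding two blocking groups. However, $T+K=O_C(k^{4C})$, while $q^r\ge(k/(8r))^{4C+1}$. Hence (9) tends to 0 as $k\to\infty$.

**(ii) Proof of (b).** For a power of two $k\ge8$, take $q=2$, $r=k/8$, and $g=\log k-2$. Then $K=k^3/4$ and

$$k\le d\le6k\log k\le6k\log d.$$

So $2\rho(d)\le k$. Corollary 1 and (9) give $T\ge2^{k/8-1}-k^3/4$, where $k\ge d/(6\log d)$.

**(iii) Proof of (c).** Take $q=2$, $\ell=1$, and $g=0$, so that $k=2$ and $K=8r$. On each $\mathcal X^\sigma$, an optimal partition for $P=K/2$ has two blocking groups. Requiring (9) to be at least $1/2$ gives the bound. □

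Proposition 1 and Theorem 3(a) show that, for each fixed $C$, the best risk ratio attainable with $(Kd)^C$ calls is $\Theta(d)$. This order is attained with no calls at all.

### 5.3 Larger numbers of allowed violations

The previous construction loses strength as $K'$ grows. The next result shows that the difficulty persists for every $K'\ge1$.

**Theorem 4** *For every integer $C\ge1$ there is $k_0$ with the following property. Let $j\ge2$ and $k\ge k_0$, and consider an algorithm that makes at most $(Kd)^C$ solver calls. There is an instance, with several linear inequalities per scenario and $d=O(C^2k\log^3K)$, on which $Q^*_{jk}=1$ but the algorithm attains $Q_j(\mathcal G)=1$ with probability at most $2/(jk)$. Thus, for each $K'\ge1$, its risk ratio is $\Omega(d/(C^2\log^3K))$ on these instances.*

*Proof:* We replace the short maps by step functions and the long maps by constants.

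**(i) Construction.** Use selector (7) with $q=2$ and $r=\lceil(4C+1)\log(jk)\rceil$. There are $r$ Boolean variables, and the clauses of $\Phi_\Lambda$ are all choices of one literal per variable. Give each literal a board with rows and columns $0,\dots,jk-1$, so that $K=2r(jk)^2$. The objective is again $x_0$.

Let $M=4rk+1$. For each $i\le r$, introduce breakpoints $0=a_{i,0}\le\dots\le a_{i,M}=jk$ and column indices $b_{i,1},\dots,b_{i,M}$. They define the step function

$$f_i(\alpha)=b_{i,t}\qquad\text{for }a_{i,t-1}\le\alpha<a_{i,t}.$$

Introduce also two row indices $\alpha^+,\alpha^-$. All these integers are written in binary, and their ranges and order are linear constraints in $\mathcal X^0$. Hence $d=O(r^2k\log(jk))=O(C^2k\log^3K)$.

Let $\lambda$ be a literal of variable $i$. Scenario $(\lambda,\alpha,\beta)$ is violated exactly when $x_0=0$, $z_\lambda=1$, and one of the following holds:

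- $m=0$ and $f_i(\alpha)=\beta$;
- $m=1$ and $\alpha^{\mathrm{sg}(\lambda)}=\alpha$.

By listing $t$ and the values of $a_{i,t-1}$ and $a_{i,t}$, we write this condition as a disjunction of polynomially many conjunctions of bits and negated bits. One no-good inequality excludes each conjunction. As before, obtain $\mathcal X^\sigma$ by adding (8).

**(ii) The instances $\mathcal X^\sigma$.** Take an assignment satisfying $\Phi_{\Lambda\setminus\{\sigma\}}$. Group by rows on the boards of true literals and by columns on the boards of false literals. The graph of a step function meets every row, and a full row meets every column. As in Proposition 2(b), all $jk$ groups are blocking.

**(iii) The instance $\mathcal X^0$.** Suppose that there are $j$ disjoint blocking groups, and let $G$ be a smallest one. Then $|G|\le K/j=2rjk^2$.

Suppose that $G$ contains a full row on both boards of some variable. These two rows form a violation set inside $G$, so no other group is blocking. This contradicts $j\ge2$. Hence each variable $i$ has a literal $\lambda_i$ whose board has no full row in $G$.

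On that board, some column contains at most $|G|/(jk)\le2rk$ cells of $G$. Let $f_i$ follow this column, except in the rows of those cells, where it chooses a cell outside $G$. This function has at most $M$ pieces, and its graph avoids $G$. The literals $\lambda_1,\dots,\lambda_r$ form a clause, so we obtain a violation set disjoint from $G$. This contradicts that $G$ is blocking.

**(iv) Number of calls.** For $k_0$ large enough, $Kd\le(jk)^4$. Lemma 3 bounds the success probability on some $\mathcal X^\sigma$ by $2(jk)^{4C}/2^r\le2/(jk)$. □

## 6 Conclusion

For chance-constrained 0-1 programs, optimal scenario grouping is $\Sigma_2^p$-complete. When group sizes are unrestricted and $\mathcal X$ is accessed through a solver, polynomially many calls improve the worst-case risk ratio of random grouping by at most a constant factor. That factor grows only logarithmically with the degree of the polynomial. These worst-case results are consistent with the gains that Deng et al. [2021] observe. They show that any method with a sublinear guarantee and polynomially many solves must use structure beyond what subproblem solutions reveal.

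We leave three questions open: (i) whether $(Kd)^C$ calls can achieve ratio $O(d/\log C)$; (ii) whether the logarithmic losses in Theorem 2(b) and Theorem 4 can be removed without stronger assumptions; and (iii) which structured classes of 0-1 programs allow a sublinear ratio.
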